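# Capacity acquisition for multi-item lot sizing under unpredictable energy constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider several items with known demands, each made on its own capacitated line and kept in its own bounded store. Production is divisible and involves neither setups nor start-up energy. The lines share a non-storable energy supply, which is revealed one period at a time. We ask what must be acquired in order to serve the demand without any energy forecast, whenever a planner with a perfect forecast could serve it.

Let the line capacities be multiplied by $\alpha$ and the stores by $1+\varepsilon$, with $0\le\varepsilon\le1$. For $\alpha$ bounded away from 1, we prove that the factor by which the energy supply must be multiplied is, in the worst case,

$$\Theta\left(1+\min\left\{\frac M\alpha,\ \frac{\log(M/\varepsilon)}{\log\alpha},\ \frac{\log T}{\log\alpha}\right\}\right).$$

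Here $T$ is the number of periods, and $M$ is the total power of the lines divided by the power of the smallest one. The upper bounds are attained by polynomial time policies. Over long horizons, any fixed percentage of spare machines and spare storage thus gives a factor $\Theta(\log M)$, while the factor is $\Theta(M)$ if either margin is removed. With concave acquisition costs, doing without forecasts raises the cost of a design by a factor $O(\log M/\log\log M)$, and this order is tight.

**Keywords:** lot sizing; capacity acquisition; energy constraints; online algorithm; resource augmentation.

## 1 Introduction

A plant supplied by wind or solar power, or bound by a contract that allows curtailments, has to produce when energy is available. Inventory is its main protection. Goods are made in advance while the supply is high, and this requires enough machines to use the supply and enough room to store the output. The sizing of the plant and its production plan are therefore tied to the energy profile.

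Rapine, Penz, Gicquel and Akbalik [Rapine et al., 2018a] brought this question into dynamic lot sizing. They optimize together the number of machines and the production of a single item, under an energy limit $E_t$ in each period. Their model takes the whole sequence $E_1,\dots,E_T$ as data. For the sources that motivate the model, however, this sequence is largely unknown when production starts.

With one item and no start-up energy, this ignorance does not affect feasibility, since producing as early as possible serves the demand whenever any plan does. With two items it matters. Scarce energy has to be given to one line or to the other, and the right choice depends on the future supply. A design may then be feasible for every scenario taken separately and still be impossible to operate.

This paper determines how far off such a design can be, and which acquisitions repair it. We allow $\alpha$ times the machines, $1+\varepsilon$ times the storage and $\beta$ times the energy. We then require a policy that uses no forecast and succeeds on every profile for which the original plant has a feasible plan. Demand is deterministic, and there are no setups and no start-up energy. Nothing else is assumed about the supply, which may vanish at any time.

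We obtain three results.

1. For $\alpha$ bounded away from 1, we determine the worst-case value of $\beta$ up to a constant factor, simultaneously in $\alpha$, in $\varepsilon\le1$, in the horizon $T$ and in the size $M$ of the plant (Theorem 3). The main step is a policy whose energy factor is logarithmic in $M/\varepsilon$ and independent of the horizon, of the demands and of the variability of the supply.
2. The three resources are complements. Without spare machines, the energy factor over long horizons is exactly $M$, however much storage is added. Without spare storage it is $\Theta(1+M/\alpha)$. An energy factor fixed below 2 requires $\alpha=\Omega(M)$.
3. We deduce a tight bound of order $\log M/\log\log M$ on the increase of concave acquisition costs, and a tight trade-off for rate-limited loads with known time windows.

Section 2 discusses related work and Section 3 states the model. Section 4 gives two policies that need no additional storage, and Section 5 gives the main policy. The lower bounds are proved in Section 6. Section 7 contains the two extensions and Section 8 concludes. A covering argument is deferred to the Appendix.

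## 2 Literature review

The joint choice of a capacity and of a production plan is studied by Atamtürk and Hochbaum [Atamtürk and Hochbaum, 2001]. Energy limits are added in [Rapine et al., 2018a], where $O(T\log T)$ algorithms are given for cases in which only one activity consumes energy. Hardness results and dynamic programs for a richer single-item model appear in [Rapine et al., 2018b]. We refer to [Biel and Glock, 2016] for a survey of energy-efficient planning. These lot sizing models take the supply as known, and so does the recent scheduling model of [Bredereck et al., 2026].

Unknown supply has received more attention in power systems. Subramanian et al. [Subramanian et al., 2013] show that no causal policy serves every feasible set of rate-limited loads. Li et al. [Li et al., 2021] call *price of causality* the ratio between the procurement costs without and with foresight. They bound it and compute it in special cases.

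The closest work we know is that of Chen et al. [Chen et al., 2021] on vehicle charging under a time-varying power limit. They enlarge both the power and the charging rates. Their factor grows with the ratio between the largest and the smallest supply in the window of a load, so it gives no guarantee when the supply can vanish. Our bounds do not involve this ratio. On the other hand, their policy also handles unknown arrivals, whereas we use the knowledge of future demand that is customary in lot sizing.

Comparing an online policy with a weaker clairvoyant one is the resource augmentation method of [Kalyanasundaram and Pruhs, 2000] and [Phillips et al., 2002]. For online machine minimization, the latter paper gives a bound logarithmic in the ratio of the job sizes, and [Chen et al., 2018] gives one logarithmic in the number of machines. Passing from our Section 4 to our Section 5 is a step of the same kind, although in those papers the jobs are unknown and the supply is constant. A varying number of processors is considered in [Albers and Schmidt, 2001] for the makespan and in [Kuszmaul and Westover, 2020] for the backlog.

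Several of our tools are borrowed. Grouping tasks by size is standard. Discarding the few periods of highest supply follows the trim analysis of [Agrawal et al., 2006]. Our priority rule is inspired by deadline-monotonic scheduling [Leung and Whitehead, 1982], and the Appendix is a covering argument of Vitali type. We are not aware of an earlier tight trade-off between capacity, storage and an arbitrary unknown supply for this model.

## 3 Problem formulation

There are $n$ items and $T$ periods. Item $i$ is made on a dedicated line of $m_i$ machines. Each machine has capacity $U_i$, and each unit of the item consumes $p_i>0$ units of energy. Starting a machine consumes nothing, as in Section 5.1 of [Rapine et al., 2018a].

We measure every item by the energy needed to make it, so that line $i$ has capacity $C_i=p_iU_im_i$. The unit of energy is chosen so that $\min_iC_i=1$. The *size* of the plant is $\sum_iC_i$. When all machines draw the same power, the size is at most the number of machines.

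| Symbol | Meaning |
|---|---|
| $C_i$ | capacity of line $i$ in one period |
| $S_i$ | bound on the end-of-period stock of item $i$ |
| $D_i(t)$ | demand for item $i$ over periods $1,\dots,t$ |
| $E_t$ | energy supplied in period $t$ |
| $M$ | integer upper bound on the size |
| $x_{it}$ | production of item $i$ in period $t$ |
| $X_i(t)$ | production of item $i$ over periods $1,\dots,t$ |

Initial stocks are zero. A plan is feasible if, for all $i$ and $t$,

$$D_i(t)\le X_i(t)\le D_i(t)+S_i,\tag{1}$$

$$0\le x_{it}\le C_i,\tag{2}$$

$$\textstyle\sum_i x_{it}\le E_t.\tag{3}$$

Constraints (1) forbid shortages and overflows. Constraints (2) and (3) are the machine and energy limits, and unused energy is lost. An unlimited store can be represented by $S_i=D_i(T)$. A profile $E$ is *admissible* if (1)–(3) have a solution. We assume that at least one profile is admissible.

**Definition 1.** *An $(\alpha,\beta,\varepsilon)$-policy chooses the production of period $t$ from the capacities, the stores, the whole demand, and $E_1,\dots,E_t$. For every admissible profile, its plan satisfies (1)–(3) with $S_i$, $C_i$ and $E_t$ replaced by $(1+\varepsilon)S_i$, $\alpha C_i$ and $\beta E_t$.*

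We denote by $\beta^*(\alpha,\varepsilon,M,T)$ the infimum of the values $\beta$ for which every plant of size at most $M$, with at most $T$ periods, has such a policy. A plant with one line and one period shows that $\beta^*\ge1$.

As an illustration, take two lines of capacity 1 with unlimited stores. One unit of item 1 is due in period 2, and two units of item 2 are due in period 4. The profiles $(1,0,1,1)$ and $(1,2,0,0)$ are both admissible. The first requires a unit of item 1 to be made in period 1, and the second requires a unit of item 2. Hence $\alpha=1$ forces $\beta\ge2$.

Intervals of periods are written $[a,b]$. For a vector $z$ and a set $J$ of periods, $z(J)$ stands for $\sum_{t\in J}z_t$.

## 4 Policies without additional storage

### 4.1 Preliminaries

When the machine limits cannot bind, the earliest due date rule is optimal [Horn, 1974]. This gives a first bound.

**Property 1.** *For $\alpha\ge1$, every plant has an $(\alpha,\beta,0)$-policy with $\beta\le\min\{M,\,1+2M/\alpha\}$.*

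**Proof.** Start with one group per line, and merge two groups as long as their total capacity is at most $\alpha$. At the end any two groups have total capacity above $\alpha$. There are thus at most $1+2M/\alpha$ groups, and also at most $n\le M$.

In period $t$, give a group the amount $e_t$ equal to the minimum of $E_t$ and its total capacity. Any use of $e_t$ respects the limits $\alpha C_i$. Say that a unit is released as soon as the storage bound allows it to be made. Spend $e_t$ on the released units in order of due date.

Suppose that a unit due in period $b$ is late. Let $a-1$ be the last period up to $b$ in which $e_t$ was not entirely spent on units due by $b$, or 0 if there is none. At the end of that period no released unit due by $b$ was waiting. So the units released in or after $a$ and due by $b$ amount to more than $e([a,b])$. A solution of (1)–(3) makes these units during $[a,b]$, and makes at most $e_t$ of them in period $t$. The profile is therefore not admissible. □

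The next two policies share a common form, which we now describe. Let $R_i(0)=0$ and $R_i(t)=D_i(t)+S_i$ for $t\ge1$. For $I=[a,b]$, put

$$P_i(I)=D_i(b)-R_i(a-1).$$

By (1), a feasible plan makes at least $P_i(I)$ units of item $i$ during $I$. Hence, for an admissible profile and any $N\subseteq I$,

$$E(I\setminus N)\ \ge\ \sum_i\big(P_i(I)-C_i|N|\big)^+.\tag{4}$$

### 4.2 Structure of a shortage

Fix $\alpha>1$ and $\varepsilon\in[0,1]$.

**Definition 2.** *A request $q$ consists of a line $i$ and an interval $I_q=[a_q,b_q]$ such that $P_q:=P_i(I_q)$ is positive, and such that $a_q=1$ or $P_q\ge\varepsilon S_i$. Its duration is $\tau_q=P_q/C_i$. Its range is the real interval $Z_q=[R_i(a_q-1),D_i(b_q))$, of length $P_q$.*

There are at most $nT^2$ requests. Since some profile is admissible, all durations are at most $T$.

In period $t$, our policies examine in some order the requests $q$ with $t\in I_q$. Let $X_i$ be the cumulative production of the line of $q$ at that moment. If $X_i\notin Z_q$, nothing is done. Otherwise $q$ is *served*, which means that $X_i$ is increased until one of the following happens:

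- $X_i$ reaches $D_i(b_q)$;
- $X_i$ reaches the storage limit $D_i(t)+(1+\varepsilon)S_i$;
- the total output of the line in period $t$ reaches $\alpha C_i$.

A policy may stop earlier, or not start at all, in order to save energy. We then say that $q$ is *refused* in period $t$.

Such a policy always respects the storage and machine limits. Moreover, $X_i$ passes each value only once. The total amount produced for a set of requests of one line is thus at most the length of the union of their ranges.

**Property 2.** *If a shortage occurs, there are a request $q$ and a set $N\subseteq I_q$ with $|N|<\tau_q/\alpha$ such that $q$ is refused in every period of $I_q\setminus N$.*

**Proof.** Suppose that $X_i(b)<D_i(b)$. Let $a-1$ be the last period before $b$ that ends with a stock of $(1+\varepsilon)S_i$, or 0 if there is none. Then $X_i(a-1)$ equals $R_i(a-1)+\varepsilon S_i$ if $a>1$, and equals $R_i(0)$ if $a=1$. Since $D_i(b)>X_i(a-1)$, the pair $q=(i,[a,b])$ is a request.

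Throughout $[a,b]$ we have $X_i\in Z_q$, and the storage limit is never reached. Let $N$ be the set of periods of $[a,b]$ in which the line produces $\alpha C_i$. The line produces less than $P_q$ in $[a,b]$, so $|N|<\tau_q/\alpha$. In the other periods none of the three stopping conditions is met. □

### 4.3 Description of the policy

We use the constants

$$H=\sqrt\alpha,\qquad\theta=1/H,\qquad\delta=(1-\theta)/4,\qquad A=8/\delta^3.$$

For an integer $c$, let $\sigma_c=H^c$. *Class $c$* consists of the requests with $\sigma_c\le\tau_q<\sigma_{c+1}$. If the request of Property 2 is in class $c$, then $|N|<\sigma_{c+1}/\alpha=\theta\sigma_c$.

Property 2 suggests measuring an interval by its energy outside a few periods. For a real $h\ge0$, define the *trimmed energy*

$$E^{h}(J)=\min\{E(J\setminus N):N\subseteq J,\ |N|\le h\}.$$

It is zero for $J=\emptyset$ and does not decrease when $J$ grows.

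Consider class $c$ and write $\sigma=\sigma_c$. Let $V(a,b)$ be the sum of $P_i([a,b])$ over the lines with $P_i([a,b])\ge\sigma C_i$. For a request $q$ of the class and $t\in I_q$, define the *key*

$$\kappa_q(t)=\max\Big\{E^{\theta\sigma}([a_q,t]),\ \max_{1\le a\le a_q}\big(2\delta V(a,b_q)-E^{2\delta\sigma}([a,a_q-1])\big)\Big\}.$$

The key involves only $E_1,\dots,E_t$. It is a lower estimate of the trimmed energy of $I_q$. The first term is the energy already seen, and the second is energy that admissibility guarantees.

**Class rule.** *In period $t$, the requests of a class are examined by nondecreasing key. Together they may use a quota of $AE_t$.*

The next property remains valid if some requests are skipped in some periods, as will happen in Section 5.

**Property 3.** *Let $E$ be admissible, let $q$ be in class $c$, and let $N\subseteq I_q$ with $|N|\le\theta\sigma_c$. Let $F$ be the set of periods in which $q$ is refused because the quota is exhausted. Then $E(F)<\frac12E(I_q\setminus N)$.*

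**Proof.** Let $L=E^{\theta\sigma}(I_q)$, so that $L\le E(I_q\setminus N)$. For $a\le a_q$, apply (4) to $[a,b_q]$, removing the periods trimmed in $L$ and in $E^{2\delta\sigma}([a,a_q-1])$. At most $(\theta+2\delta)\sigma=(1-2\delta)\sigma$ periods are removed, so

$$L+E^{2\delta\sigma}([a,a_q-1])\ \ge\ 2\delta V(a,b_q).$$

Hence $\kappa_q(t)\le L$ for all $t\in I_q$. The case $a=a_q$ also gives $L\ge2\delta P_q>0$.

Let $Q$ be the set of requests $q'$ of the class with $\kappa_{q'}(t)\le L$ for some $t\in I_q\cap I_{q'}$. In a period of $F$, the whole quota goes to requests examined no later than $q$, and these belong to $Q$. So $A\,E(F)$ is at most the total amount produced for $Q$.

Let $a^*$ be the earliest start of a member of $Q$. The key of that member shows that $E^{\theta\sigma}([a^*,t])\le L$ for some $t\in I_q$. Together with the definition of $L$, this gives a set $N^*$ with

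$$|N^*|\le2\theta\sigma,\qquad E([a^*,b_q]\setminus N^*)\le2L.$$

Every $q'\in Q$ starts in $[a^*,b_q]$. Split $Q$ into groups according to the integer part of $|N^*\cap[a^*,a_{q'}-1]|/(2\delta\sigma)$. There are at most $\theta/\delta+1\le1/\delta$ groups.

In one group, let $a$ be the earliest start and let $q'$ be a member with the latest end. The interval $[a,a_{q'}-1]$ contains fewer than $2\delta\sigma$ periods of $N^*$, so $E^{2\delta\sigma}([a,a_{q'}-1])\le2L$. The key of $q'$ then gives $2\delta V(a,b_{q'})\le3L$.

If line $i$ has requests in the group, their ranges lie in $[R_i(a-1),D_i(b_{q'}))$. The length $P_i([a,b_{q'}])$ of this interval is then at least $\sigma C_i$, so it is counted in $V(a,b_{q'})$. At most $3L/(2\delta)$ is therefore produced for the group. Summing over the groups, we get $E(F)\le3L/(2\delta^2A)<L/2$. □

Now take $\varepsilon=0$, and merge all the requests of duration less than 1 into one class, whose keys are defined with $\sigma=0$. For this class the set $N$ of Property 2 is empty. The proof of Property 3 applies to it with $N^*=\emptyset$ and a single group.

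There are then at most $2+\log T/\log H$ classes. Give each of them its quota in every period. An exhausted quota is the only cause of refusal, so Properties 2 and 3 exclude a shortage. We have proved the following theorem.

**Theorem 1.** *For $\alpha>1$, every plant has an $(\alpha,\beta,0)$-policy with $\beta\le2A\,(1+\log T/\log\alpha)$.*

## 5 A policy whose guarantee does not depend on the horizon

In this section $0<\varepsilon\le1$. The number of classes may be arbitrarily large, so we can give a quota to only a few of them in each period. We favour short requests, which fill a sequence of *slots*. Each request receives a *rank*, computed from the demand, which is the number of slots it is allowed to use.

The analysis has two parts. First, a request is kept out of its slots only during periods that carry at most half of the energy available to it. Second, the bound on the occupation of a slot improves geometrically from one slot to the next, so that logarithmically many slots are enough.

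### 5.1 Families and ranks

We keep $H,\theta,\delta,A$ and the classes $c\in\mathbb Z$, without merging any of them. Define

$$\eta=\frac{\delta\theta}8,\qquad B=\frac8{\delta^2}=\delta A,\qquad g=1+\frac{\delta}{4\theta}=1+\frac{H-1}{16},\qquad\lambda_j=\frac M\varepsilon\,g^{1-j}.$$

Let $k$ be the least index $j\ge1$ with $\lambda_j\le1$. Let $\mu$ be the least integer with $H^{\mu-1}\ge1/\eta$. A *family* consists of the classes having a given residue modulo $\mu$. Durations in a family are well separated:

$$\sigma_{c-s\mu+1}\le\eta^s\sigma_c\qquad(s\ge1).\tag{5}$$

**Definition 3.** *A cover of an interval $J$ consists of nonnegative numbers $\nu_t$ and $y_{it}$, for $t\in J$, such that*

$$C_i\,\nu(I)+y_i(I)\ge P_i(I)\quad\text{for every line } i\text{ and every interval } I\subseteq J.$$

*For $G\subseteq J$, put $y(G)=\sum_iy_i(G)$ and $\mathrm{cost}_j(G)=\lambda_j\nu(G)+B\,y(G)$. We denote by $\Phi_j(J)$ the minimum of $\mathrm{cost}_j(J)$ over the covers of $J$.*

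In this linear program, running all the lines for a period has price $\lambda_j$, and a separate unit of energy has price $B$.

A cover of $J$ restricts to a cover of every subinterval $G$. Hence $\Phi_j(G)\le\mathrm{cost}_j(G)$ and $\Phi_j(G)\le\Phi_j(J)$.

Let $E$ be admissible and $N\subseteq J$. Take for $\nu$ the indicator of $N$, and for $y$ the production of a feasible plan outside $N$. This is a cover, so

$$\Phi_j(J)\le\lambda_j|N|+B\,E(J\setminus N).\tag{6}$$

The *rank* $\rho_q$ of a request is the least $j\ge1$ such that

$$\Phi_j(I_q)\ge\theta\lambda_j\tau_q.\tag{7}$$

We have $\rho_q\le k$. Indeed, if $i$ is the line of $q$, then $\lambda_k\le1\le BC_i$. Every cover of $I_q$ thus has $\mathrm{cost}_k(I_q)\ge\lambda_k(\nu(I_q)+y_i(I_q)/C_i)\ge\lambda_k\tau_q$.

### 5.2 Description of the policy

In period $t$ the families are treated one after another. Each family has its own slots $1,\dots,k$, which are empty at the start of the period.

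- **Step 1.** Set the current slot to $j=1$. Perform Steps 2 and 3 for each nonempty class of the family, in increasing order.
- **Step 2.** Apply the class rule, skipping the requests with $\rho_q<j$. Charge the resulting production to slot $j$.
- **Step 3.** If the load of slot $j$ is at least $AE_t$, declare this slot *closed* and increase $j$ by one.

Once slot $k$ is closed, all the remaining requests of the family are skipped. A class adds at most $AE_t$ to a slot, so no load exceeds $2AE_t$. The policy therefore uses at most $2A\mu k\,E_t$ in period $t$.

### 5.3 Occupation of the slots

Fix a family. For an interval $J$ and a class index $c$ of this family, let

$$u_j(J,c)=A\cdot E\big(\{t\in J:\text{ in period } t,\text{ slot } j\text{ is closed by a class of index at most } c\}\big).$$

To bound this quantity we need the following covering property, which is proved in the Appendix.

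**Property 4.** *Let $Q$ be a set of requests of the family, of classes at most $c$, whose intervals meet $J$. The set $J\cap\bigcup_{q\in Q}I_q$ can be partitioned into intervals $G$, called pieces, each with a request $q(G)\in Q$, so that:*

*(i) $G\subseteq I_{q(G)}$;*

*(ii) no request of $Q$ whose interval meets $G$ has a higher class than $q(G)$;*

*(iii) with $\Sigma=\sum_G\tau_{q(G)}$, the sum of $\tau_{q(G)}$ over the pieces such that $G=I_{q(G)}$ is at least $\Sigma/3-2\sigma_{c+1}$.*

The next property is the core of the paper.

**Property 5.** *For every profile, every $j\le k$, every interval $J$ and every class index $c$ of the family,*

$$u_j(J,c)\le\Phi_j(J)+4\lambda_j\sigma_{c+1}.$$

**Proof.** We use induction on $j$, for all $J$ and $c$ at once. Write $\bar\sigma=\sigma_{c+1}$.

*The first slot.* The quantity $u_1(J,c)$ is at most the amount produced for the requests that meet $J$ and have duration less than $\bar\sigma$. Let $J=[s,t]$, and consider such requests on line $i$.

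If $C_i\bar\sigma\le\varepsilon S_i$, they all start in period 1, by Definition 2. Their ranges then lie in $[0,C_i\bar\sigma]$.

Otherwise $S_i<C_i\bar\sigma/\varepsilon$. Each range has length less than $C_i\bar\sigma$. Its upper end is at least $D_i(s)\ge R_i(s-1)-S_i$, and its lower end is at most $D_i(t)+S_i$. All the ranges thus lie in one interval of length

$$P_i(J)+2S_i+2C_i\bar\sigma\ \le\ P_i(J)+4C_i\bar\sigma/\varepsilon.$$

In both cases, for any cover of $J$, the amount on line $i$ is at most $C_i\nu(J)+y_i(J)+4C_i\bar\sigma/\varepsilon$. The sum over the lines is at most $\mathrm{cost}_1(J)+4\lambda_1\bar\sigma$, which proves the case $j=1$.

*From slot $j$ to slot $j+1$.* Fix a cover $(\nu,y)$ of $J$ attaining $\Phi_{j+1}(J)$. Consider the requests of classes at most $c$ that receive a positive amount in slot $j+1$ during $J$. Call such a request *costly* if $I_q\subseteq J$ and $\nu(I_q)<(1-\delta)\tau_q$, and *cheap* otherwise.

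Among the periods counted in $u_{j+1}(J,c)$, let $W$ be those in which a cheap request receives a positive amount in slot $j+1$. In each of the other counted periods, at least $AE_t$ is produced for costly requests.

We first bound the production for the costly requests of a line $i$. A minimal subfamily of their ranges having the same union splits into two families of disjoint ranges. We can therefore select costly requests with disjoint ranges, whose total length is at least half the length of the union.

Let $K$ be a maximal interval of the union of the selected $I_q$. The selected requests inside $K$ have disjoint ranges, so $P_i(K)$ is at least the sum of their $P_q$. Also $\nu(K)$ is at most the sum of their $\nu(I_q)$. The cover constraint for $K$ gives, with sums over these requests,

$$y_i(K)\ \ge\ \sum_q\big(P_q-C_i\nu(I_q)\big)\ \ge\ \delta\sum_qP_q.$$

Summing over $K$ and over the lines, at most $2y(J)/\delta$ is produced for costly requests. Hence

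$$u_{j+1}(J,c)\le\frac2\delta\,y(J)+A\,E(W).\tag{8}$$

We now bound $E(W)$. Apply Property 4 to the cheap requests. The pieces cover $W$. Consider a piece $G$, and let $c'$ and $\tau$ be the class and the duration of $q(G)$.

In a period of $W\cap G$, a cheap request is served in slot $j+1$. By (ii), its class is at most $c'$. Slot $j$ was therefore closed by a class at most $c'-\mu$. The induction hypothesis and (5) give

$$A\,E(W\cap G)\le u_j(G,c'-\mu)\le\Phi_j(G)+4\eta\lambda_j\tau.\tag{9}$$

The request $q(G)$ was itself served in slot $j+1$, so its rank exceeds $j$. By (i) and (7),

$$\Phi_j(G)\le\Phi_j(I_{q(G)})<\theta\lambda_j\tau.\tag{10}$$

Since $4\eta\le\theta$, summing (9) and (10) over the pieces yields

$$A\,E(W)\le2\theta\lambda_j\Sigma.\tag{11}$$

Every piece satisfies $\mathrm{cost}_j(G)\ge\Phi_j(G)$. A piece with $G=I_{q(G)}$ satisfies more. Its request is cheap and lies inside $J$, so $\nu(G)\ge(1-\delta)\tau=(\theta+3\delta)\tau$. With (10), this gives

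$$\mathrm{cost}_j(G)\ge\Phi_j(G)+3\delta\lambda_j\tau.$$

We add these inequalities over the disjoint pieces, and use (9) and (iii):

$$\mathrm{cost}_j(J)\ \ge\ A\,E(W)-4\eta\lambda_j\Sigma+3\delta\lambda_j\Big(\frac\Sigma3-2\bar\sigma\Big).$$

Now $4\eta\le\delta/2$ and $6\delta\le4$. Using (11), we obtain

$$\mathrm{cost}_j(J)+4\lambda_j\bar\sigma\ \ge\ A\,E(W)+\frac\delta2\lambda_j\Sigma\ \ge\ g\,A\,E(W).$$

Substituting in (8), with $\lambda_j/g=\lambda_{j+1}$, gives

$$u_{j+1}(J,c)\le\lambda_{j+1}\nu(J)+\Big(\frac2\delta+\frac Bg\Big)y(J)+4\lambda_{j+1}\bar\sigma.$$

Finally, $B(1-1/g)=B\delta/(4\theta+\delta)\ge B\delta/4=2/\delta$. The coefficient of $y(J)$ is thus at most $B$, and the right-hand side is at most $\Phi_{j+1}(J)+4\lambda_{j+1}\bar\sigma$. □

### 5.4 Feasibility and complexity

Suppose that the policy has a shortage on an admissible profile. Take $q$ and $N$ from Property 2. Let $c$ be the class of $q$, and put $j=\rho_q$, $\Phi=\Phi_j(I_q)$ and $e=E(I_q\setminus N)$. Since $|N|<\theta^2\tau_q$, inequalities (6) and (7) give

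$$B\,e\ \ge\ \Phi-\theta^2\lambda_j\tau_q\ \ge\ (1-\theta)\Phi\ =\ 4\delta\Phi.$$

The request $q$ is skipped only when slot $j$ has been closed by a class at most $c-\mu$. By Property 5, (5) and (7), these periods of $I_q$ have total energy at most

$$\frac{\Phi+4\eta\lambda_j\tau_q}{A}\ \le\ \frac{2\Phi}A\ \le\ \frac{B\,e}{2\delta A}\ =\ \frac e2.$$

By Property 3, the periods in which $q$ is refused because of the quota have total energy less than $e/2$. But every period of $I_q\setminus N$ is of one of these two kinds, and these periods have total energy $e$. This is a contradiction.

It remains to evaluate $\beta=2A\mu k$. We have $\mu\le3+\log(8/\delta)/\log H$. So for $\alpha\ge\alpha_0>1$, both $A$ and $\mu$ are bounded in terms of $\alpha_0$. Bernoulli's inequality gives $g\ge H^{1/16}$, and hence $k\le2+32\log(M/\varepsilon)/\log\alpha$.

The ranks are obtained in advance from at most $kT^2$ linear programs of polynomial size. Trimmed energies and keys are computed by sorting. For rational data, after a slight decrease of $\alpha$ that makes $H$ rational, this policy and that of Theorem 1 run in polynomial time.

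**Theorem 2.** *Fix $\alpha_0>1$. For $\alpha\ge\alpha_0$ and $0<\varepsilon\le1$, every plant of size at most $M$ has a polynomial time $(\alpha,\beta,\varepsilon)$-policy with*

$$\beta=O\Big(1+\frac{\log(M/\varepsilon)}{\log\alpha}\Big).$$

*The implied constant depends only on $\alpha_0$.*

## 6 Lower bounds

In this section a period is *full* if its supply equals the size of the plant. In the first two constructions, each $S_i$ equals the total demand for item $i$, and the policy may use unlimited storage.

### 6.1 Case with $\alpha=1$: no spare machines

**Property 6.** *There is a plant of size $M$, with $2M+1$ periods, on which $\alpha=1$ forces $\beta\ge M$.*

**Proof.** Take $M$ lines of capacity 1, and number the periods from 0 to $2M$. Item $i$ has a single demand of $i$ units, in period $2i-1$. In the nominal profile, period 0 supplies one unit, odd periods are full, and the other periods supply nothing. In scenario $i$, the supply of period $2i-1$ is postponed to period $2i$.

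This scenario is admissible. Line $i$ uses period 0 and the first $i-1$ full periods, and every other line has enough full periods before its due date. In this scenario a policy must make a unit of item $i$ in period 0. All the scenarios agree in period 0, so $\beta\ge M$. □

### 6.2 Case with spare machines and unlimited storage

The next construction uses a single unannounced curtailment.

**Property 7.** *For integers $K\ge1$ and $r\ge3$, there is a plant of size $1+r+\dots+r^{K-1}\le r^K$, with at most $r^K$ periods, on which every policy has*

$$\beta\ \ge\ 1+(K-1)\Big(1-\frac\alpha{r-1}\Big).$$

**Proof.** Let $v=r^{K-1}$. For $i=1,\dots,K$, line $i$ has capacity $r^{K-i}$. Phase 0 consists of $v$ periods with supply 1. It is followed by phases $1,\dots,K$, where phase $i$ consists of $r^{i-1}$ full periods. There are at most $3v\le r^K$ periods. Item $i$ has a single demand of $v$ units, at the end of phase $i$.

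In scenario $i$ the supply of phase $i$ is cancelled. This scenario is admissible, since item $i$ can be made in phase 0 and every other item in its own phase.

During phases $1,\dots,i-1$, a policy can make at most $\alpha r^{K-i}(r^{i-1}-1)/(r-1)\le\alpha v/(r-1)$ units of item $i$, and none if $i=1$. The rest must be made in phase 0. The scenarios agree during that phase, in which the policy has $\beta v$ units of energy. Summing over the items gives the bound. □

With $K=2$ and $r=M-1\ge3$, we find that $\beta<2$ requires $\alpha\ge(2-\beta)(M-2)$.

### 6.3 Case with little or no spare storage

When stores are bounded, a demand also creates room for production. The next construction forces the policy to fill this room at once, on $K$ time scales simultaneously.

**Property 8.** *Let $\alpha\ge1$, $v=\lceil4\alpha\rceil$ and $r=2v$. For every integer $K\ge1$, there is a plant of size $vK$, with at most $r^{3K}$ periods, on which $\varepsilon\le r^{-K}$ forces $\beta\ge K/4$.*

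**Proof.** *The plant.* There is a line $(c,x)$ for each level $c=1,\dots,K$ and each $x=1,\dots,v$. Every line has capacity 1 and storage bound $S=vr^{K-1}$. The horizon has three phases.

Phase I consists of $S$ full periods without demand.

Phase II consists of $r^K$ steps. A step has $v$ *scarce* periods, with supply 1, followed by one full period. For $c=1,\dots,K+1$, divide the phase into *blocks of level $c$*, each made of $r^{c-1}$ consecutive steps. A block of level $c+1$ is the parent of $2v$ blocks of level $c$, and its first $v$ children are called *loaded*. The $x$-th child belongs to line $(c,x)$, and its *volume* is its number of scarce periods, $p=vr^{c-1}$. In the first period of a loaded block, its line has a demand of $p$. The volumes of the loaded blocks of any one line add up to $S$.

A loaded block is never a last child, so loaded blocks end in distinct periods. Phase III has one *window* of $S$ periods for each loaded block, in the order in which these blocks end. In the last period of the window, the line of the block has a second demand of $p$. There are at most $r^K$ loaded blocks, so the horizon has at most $S+(v+1)r^K+Sr^K\le r^{3K}$ periods.

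For a loaded block $G$, scenario $G$ follows the above supply until the end of $G$. It then supplies nothing until the end of the window of $G$, and is full afterwards.

*Each scenario is admissible.* Fill all the stores in Phase I. For each loaded block $G'$ ending no later than $G$, produce its volume $p$ on its line as follows.

- If the parent of $G'$ ends no later than $G$, use the $p$ full periods in the last $v$ children of this parent.
- Otherwise, use the $p$ scarce periods of $G'$.

Blocks of the second kind are pairwise disjoint. Indeed, if one of them were strictly inside another, its parent would end no later than $G$. The energy limits therefore hold. The loaded blocks of one line have different parents, so the machine limits hold.

Each volume is produced no earlier than the first demand of its block, so no stock exceeds $S$. The demands of Phase II total $S$ on each line, so no stock is negative. The stocks left after Phase II cover exactly the windows up to that of $G$. Each later demand is produced in its own window.

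*The policy.* Let $G$ be the $s$-th loaded block of its line, with level $c$ and volume $p$. In scenario $G$, the cumulative production of this line must reach $S+sp$ by the end of $G$. Just before $G$, it is at most $(s-1)p+(1+\varepsilon)S$. So at least $p-\varepsilon S$ is produced during $G$.

We have $\varepsilon S\le1\le p/4$. The full periods of $G$ contribute at most $\alpha r^{c-1}\le p/4$. Hence the line produces at least $p/2$ in the scarce periods of $G$.

The scenario of the last loaded block agrees with scenario $G$ until the end of $G$, for every $G$. In that scenario all these lower bounds hold together. The loaded blocks of one level have total volume $vS=vr^K/2$, so the policy uses at least $Kvr^K/4$ in the scarce periods. It has at most $\beta vr^K$ available there. □

### 6.4 The complete trade-off

Let $\alpha\ge\alpha_0>1$, so that $\log(10\alpha)=O(\log\alpha)$. Apply Property 7 with $r=\lceil2\alpha\rceil+1$, and then Property 8, taking in each case the largest $K$ allowed by $M$, $T$ and $\varepsilon$. Rounding is absorbed by $\beta^*\ge1$. We obtain

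$$\beta^*=\Omega\Big(1+\frac{\log\min\{M,T\}}{\log\alpha}\Big),\qquad\beta^*=\Omega\Big(1+\min\Big\{\frac M\alpha,\frac{\log(1/\varepsilon)}{\log\alpha},\frac{\log T}{\log\alpha}\Big\}\Big).$$

If $\varepsilon\ge1/M$, then $\log(M/\varepsilon)\le2\log M$ and we use the first bound. Otherwise $\log(M/\varepsilon)\le2\log(1/\varepsilon)$ and we use the second. In either case we match the best of Property 1, Theorem 1 and Theorem 2. For $\alpha=1$, Properties 1 and 6 match exactly. This establishes our main result.

**Theorem 3.** *Fix $\alpha_0>1$. For all $\alpha\ge\alpha_0$, $\varepsilon\in[0,1]$ and integers $M,T\ge1$,*

$$\beta^*(\alpha,\varepsilon,M,T)=\Theta\left(1+\min\left\{\frac M\alpha,\ \frac{\log(M/\varepsilon)}{\log\alpha},\ \frac{\log T}{\log\alpha}\right\}\right).$$

*The constants depend only on $\alpha_0$, and the middle term is infinite when $\varepsilon=0$. Moreover, $\beta^*(1,\varepsilon,M,T)=M$ for every $\varepsilon\ge0$ and every $T\ge2M+1$.*

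## 7 Extensions

### 7.1 Concave acquisition costs

Let $\mathcal E$ be any set of profiles of an energy source of unit scale. A *design* specifies the numbers of machines $m_i$, the stores $S_i$ and the scale $z$ of the source. Its cost is

$$f_0(z)+\sum_i\big(f_i(m_i)+h_i(S_i)\big),$$

where all the functions are nonnegative, nondecreasing and concave on $[0,\infty)$. The design is *feasible with foresight* if $zE$ is admissible for every $E\in\mathcal E$. It is *operable* if one rule, using only the past and current supply, satisfies (1)–(3) for all these profiles.

**Theorem 4.** *From a design of size $M\ge16$ that is feasible with foresight, one obtains an operable design whose cost is larger by a factor $O(\log M/\log\log M)$. This order cannot be improved, even for linear costs and identical machines.*

**Proof.** Apply Theorem 2 with $\varepsilon=1$ and the integer $\alpha=1+\lceil\sqrt{\log M}\rceil$. Then $\beta=O(\log M/\log\log M)$. Multiply the numbers of machines by $\alpha$, the stores by 2 and the source by $\beta$. By concavity, the cost grows by a factor at most $\max\{\alpha,\beta\}$.

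Conversely, take the plant and the scenarios of Property 7 with $r=2K^2+1$ and machines of capacity 1. Its size $M$ satisfies $K=\Theta(\log M/\log\log M)$. Let storage be free, $f_0(z)=z$ and $f_i(m)=m/(Kr^{K-i})$. The plant with $z=1$ is feasible with foresight and costs 2.

A design of cost at most $K/2$ has $z\le K/2$, and has at most $K^2$ times the original number of machines on each line. If it were operable, the proof of Property 7 with $\alpha=K^2$ would give $z\ge(K+1)/2$. Every operable design thus costs more than $K/2$. □

### 7.2 Loads with time windows

Suppose now that line $i$ has to serve a known list of loads, each with a volume and a time window, and that the windows of one line are disjoint. A charging point with a list of reservations is an example. Let $R_i(t)$ be the volume of the loads arrived by period $t$, and $D_i(t)$ the volume due by $t$. Constraints (1) become $D_i(t)\le X_i(t)\le R_i(t)$. The policy must respect them exactly.

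**Theorem 5.** *Fix $\alpha_0>1$. For loads known in advance, with disjoint windows on each line, and for $\alpha\ge\alpha_0$, the worst-case energy factor is $\Theta(1+\log\min\{M,T\}/\log\alpha)$. If the horizon is unrestricted and the rates and the supply are multiplied by the same factor, the least sufficient factor is $\Theta(\log M/\log\log M)$.*

**Proof.** Take as requests all the pairs $(i,I)$ with $P_i(I)>0$, and use $R_i(t)$ as the storage limit. Sections 4.2 and 4.3 apply as in the case $\varepsilon=0$, which gives the bound in terms of $T$.

In Section 5, set $\lambda_1=M$. Only the case $j=1$ of Property 5 used the form of the stores, so it is the only step to check. The range of a request now corresponds to the loads whose windows lie in its interval. Consider the requests of line $i$ that meet $J$ and have duration less than $\bar\sigma$, and the loads they contain.

- The loads inside $J$ have total volume at most $P_i(J)^+$.
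- At most two other loads meet $J$, and each has volume less than $C_i\bar\sigma$.
- The loads before $J$ all belong to the request with the earliest start, so they total less than $C_i\bar\sigma$. The same holds for the loads after $J$, using the request with the latest end.

The sum is at most $C_i\nu(J)+y_i(J)+4C_i\bar\sigma$ for any cover of $J$, as required.

The plant of Property 7 has one load per line, so it gives the lower bound. The last statement follows by balancing $\alpha$ and $\log M/\log\alpha$. □

## 8 Conclusion and perspectives

We have determined, up to constant factors, the worst-case trade-off between the machines, the storage and the energy that replace a perfect energy forecast in multi-item lot sizing without setups. Over long horizons, a fixed margin on machines alone, or on storage alone, leaves an energy factor linear in the size of the plant. The two margins together make it logarithmic.

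The results concern feasibility and acquisition costs. Holding costs are limited only through the size of the stores. The constants are also large (already $A>512$), so the policies establish orders of magnitude and are not meant to be used as they stand.

Several questions remain. One is the exact dependence on $\alpha$ as it approaches 1. Another is the effect of start-up energy, the second form of consumption in [Rapine et al., 2018a]. It would also be useful to treat multi-stage production, and to measure how much a forecast of limited range reduces the necessary margins.

## References

[Agrawal et al., 2006] Agrawal, K., He, Y., Hsu, W. J., and Leiserson, C. E. (2006). Adaptive scheduling with parallelism feedback. In *Proceedings of PPoPP 2006*.

[Albers and Schmidt, 2001] Albers, S. and Schmidt, G. (2001). Scheduling with unexpected machine breakdowns. *Discrete Applied Mathematics*, 110.

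[Atamtürk and Hochbaum, 2001] Atamtürk, A. and Hochbaum, D. S. (2001). Capacity acquisition, subcontracting, and lot sizing. *Management Science*, 47(8).

[Biel and Glock, 2016] Biel, K. and Glock, C. H. (2016). Systematic literature review of decision support models for energy-efficient production planning. *Computers and Industrial Engineering*, 101.

[Bredereck et al., 2026] Bredereck, R., Fluschnik, T., and Heeger, K. (2026). Scheduling tasks towards energy autarky: Benefits and computational costs of flexibility. arXiv:2607.03260.

[Chen et al., 2018] Chen, L., Megow, N., and Schewior, K. (2018). An $O(\log m)$-competitive algorithm for online machine minimization. *SIAM Journal on Computing*, 47(6).

[Chen et al., 2021] Chen, N., Kurniawan, C., Nakahira, Y., Chen, L., and Low, S. H. (2021). Smoothed least-laxity-first algorithm for EV charging. arXiv:2102.08610.

[Horn, 1974] Horn, W. A. (1974). Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21.

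[Kalyanasundaram and Pruhs, 2000] Kalyanasundaram, B. and Pruhs, K. (2000). Speed is as powerful as clairvoyance. *Journal of the ACM*, 47(4).

[Kuszmaul and Westover, 2020] Kuszmaul, W. and Westover, A. (2020). The variable-processor cup game. arXiv:2012.00127.

[Leung and Whitehead, 1982] Leung, J. Y.-T. and Whitehead, J. (1982). On the complexity of fixed-priority scheduling of periodic, real-time tasks. *Performance Evaluation*, 2(4).

[Li et al., 2021] Li, S., Shetty, A., Poolla, K., and Varaiya, P. (2021). Optimal resource procurement and the price of causality. *IEEE Transactions on Automatic Control*, 66.

[Phillips et al., 2002] Phillips, C. A., Stein, C., Torng, E., and Wein, J. (2002). Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 32.

[Rapine et al., 2018a] Rapine, C., Penz, B., Gicquel, C., and Akbalik, A. (2018). Capacity acquisition for the single-item lot sizing problem under energy constraints. *Omega*, 81:112–122.

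[Rapine et al., 2018b] Rapine, C., Goisque, G., and Akbalik, A. (2018). Energy-aware lot sizing problem: Complexity analysis and exact algorithms. *International Journal of Production Economics*, 203.

[Subramanian et al., 2013] Subramanian, A., Garcia, M. J., Callaway, D. S., Poolla, K., and Varaiya, P. (2013). Real-time scheduling of distributed resources. *IEEE Transactions on Smart Grid*, 4(4).

## Appendix: Proof of Property 4

We treat the classes of $Q$ in decreasing order. When class $c'$ is reached, call *gap* a maximal interval of $J$ not covered by the pieces built so far. The number of gaps is at most one more than the number of these pieces.

In a gap $K$, consider the periods covered by the requests of $Q$ of class $c'$. Choose an inclusion-minimal set of these requests that covers the same periods of $K$. Order their traces $I_q\cap K$ from left to right. By minimality, each trace has a period belonging to no other trace, and traces that are not consecutive are disjoint. Only the first and the last request can extend outside $K$. We call a chosen request *protruding* if it does.

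Among the chosen requests that do not protrude, select those in odd positions or those in even positions, whichever have the larger total duration. Each selected request receives its whole interval as a piece. Then, from left to right, every other chosen request receives what remains of its trace. This remainder is a nonempty interval, since only a prefix and a suffix have been removed and its own period is still there. A request may be chosen in several gaps, and it is then counted once per piece.

After class $c'$ has been treated, the pieces cover exactly the periods of $J$ covered by the requests of $Q$ of classes at least $c'$. Statements (i) and (ii) follow.

Let $\Sigma_0$ be the part of $\Sigma$ due to protruding requests. The selected requests have total duration at least $(\Sigma-\Sigma_0)/2$. Each gap has at most two protruding requests. Writing $s_{c'}$ for the number of pieces of classes above $c'$, we get

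$$\Sigma_0\le\sum_{c'}2\,\sigma_{c'+1}\,(1+s_{c'}).$$

By (5), the values $\sigma_{c'+1}$ over the classes $c'\le c$ of the family add up to at most $\sigma_{c+1}/(1-\eta)$. For a piece $G$, the same values over the classes below that of $q(G)$ add up to at most $\eta\,\tau_{q(G)}/(1-\eta)$. Since $\eta\le1/12$,

$$\Sigma_0\le4\sigma_{c+1}+4\eta\Sigma\le4\sigma_{c+1}+\Sigma/3.$$

The selected requests thus have total duration at least $\Sigma/3-2\sigma_{c+1}$, which proves (iii). □
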